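# A short proof that minimizing Bellman error is hard for factored Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Patrascu, Poupart, Schuurmans, Boutilier and Guestrin (2002) stated that minimizing the Bellman error of a linear approximator for a factored Markov decision process is NP-hard and lies in NP^co-NP. They conjectured that it is complete for that class. This note considers two questions: *How little is needed for a full proof?* and *Is the upper bound tight?* We use a deterministic MDP whose states are truth assignments and whose actions each set one variable. A single two-sided estimate gives NP-hardness under many-one reductions. Counting satisfied clauses instead of violated ones then proves the conjecture.

## 1 Introduction

A factored Markov decision process (MDP) describes exponentially many states by a few small tables. Its value function is commonly approximated by a weighted sum of basis functions, and a natural goal is to choose weights with small Bellman error. The main theorem of (Patrascu *et al.* 2002), their Theorem 2, says that deciding whether such weights exist is NP-hard and in NP^co-NP.

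Their proof sketch is brief, but leaves two points unsettled. First, its reduction sends satisfiable formulas to *no*-instances. It therefore proves co-NP-hardness, which gives NP-hardness only under Turing reductions. We do not claim a shorter reduction for that weaker statement. However, instances of the kind used there cannot give the usual many-one NP-hardness unless NP = co-NP (Section 4). Second, the membership argument guesses a weight vector without bounding its length.

A many-one reduction was later given for explicitly listed MDPs (Petrik & Zilberstein 2010; 2011). It builds a transition graph on clauses and literal occurrences, and checks the residuals of the different kinds of transition. It also accommodates a constant basis function, which we do not consider. We borrow from it the encoding of a truth value as the sign of a weight. MDPs that walk on truth assignments, with values governed by the distance to a satisfying assignment, were used for a different hardness result by (Kane *et al.* 2022). Placing a clause count in the reward comes from (Patrascu *et al.* 2002).

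The simplification here is that *a linear function on the cube selects an assignment by itself, namely its maximizer*. No action increases the function there, whereas some action does at every point of lower value, and the Bellman residual detects the difference. Thus no clause states, literal states or auxiliary variables are needed. The clauses appear only in the reward, and the MDP is factored as it stands. The same estimate settles the completeness conjecture, of which we know no earlier proof.

## 2 Background

An MDP has states $\mathbf s$, a list of actions $a$, rewards $R(\mathbf s,a)$, transition probabilities $P(\mathbf s'|\mathbf s,a)$ and a discount factor $0\le\gamma<1$. All of these are part of the input, with rational numbers written in binary. Reductions are polynomial-time many-one from now on.

### 2.1 Factored MDPs and linear approximators

In a *factored* MDP the states are bit vectors. For each action, the reward is a sum of tables on a few bits each. The bits of $\mathbf s'$ are drawn independently, each according to a table on a few bits of $\mathbf s$. Given basis functions $b_1,\dots,b_k$, also presented as tables, define for $\mathbf w\in\mathbb R^k$

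$$v_{\mathbf w}(\mathbf s)=\sum_j w_jb_j(\mathbf s),\qquad q_{\mathbf w}(\mathbf s,a)=R(\mathbf s,a)+\gamma\sum_{\mathbf s'}P(\mathbf s'|\mathbf s,a)\,v_{\mathbf w}(\mathbf s').$$

For fixed $\mathbf s$ and $a$, both are affine in $\mathbf w$, with coefficients computable in polynomial time. Indeed, the expectation of $b_j$ is a sum over the entries of its table, each weighted by a product of given probabilities.

### 2.2 Approximation error

The *residual* and the *Bellman error* of $\mathbf w$ are

$$e_{\mathbf w}(\mathbf s)=v_{\mathbf w}(\mathbf s)-\max_a q_{\mathbf w}(\mathbf s,a),\qquad E(\mathbf w)=\max_{\mathbf s}|e_{\mathbf w}(\mathbf s)|.$$

## 3 Minimizing Bellman error

### 3.1 Constructing the MDP

Let $m,n\ge1$ be integers, let $\mathbf x\in\{0,1\}^n$, and let $\mathbf y$ be a second, possibly empty, bit vector. Let $c(\mathbf x,\mathbf y)$ be a sum of small tables with $m\le c\le 2m$. Define a factored MDP as follows.

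- The states are the pairs $(\mathbf x,\mathbf y)$.
- Each of the $2n$ actions sets one bit $x_i$ to 0 or to 1 and leaves all other bits alone.
- The reward is $-c(\mathbf x,\mathbf y)$ for every action, and $\gamma=1-\frac1{2mn}$.
- The basis functions are $x_1,\dots,x_n$, so that $v_{\mathbf w}=\mathbf w\cdot\mathbf x$.

**Lemma 1** Let $\mu=\min_{\mathbf x}\max_{\mathbf y}c(\mathbf x,\mathbf y)$. Every $\mathbf w$ has $E(\mathbf w)\ge\mu$, and some $\mathbf w$ has $E(\mathbf w)\le\mu+\frac12$.

*Proof.* Let $u(\mathbf x)$ be the largest value of $\mathbf w\cdot\mathbf x'$ over the $\mathbf x'$ reachable from $\mathbf x$ by one action. Then

$$e_{\mathbf w}(\mathbf x,\mathbf y)=c(\mathbf x,\mathbf y)+\mathbf w\cdot\mathbf x-\gamma u(\mathbf x).\tag{1}$$

First, given $\mathbf w$, choose $\mathbf x$ to maximize $\mathbf w\cdot\mathbf x$. Then $u(\mathbf x)=\mathbf w\cdot\mathbf x\ge\mathbf w\cdot\mathbf 0=0$, so (1) gives $E(\mathbf w)\ge\max_{\mathbf y}c(\mathbf x,\mathbf y)\ge\mu$.

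Second, let $\mathbf x^*$ attain $\mu$. Put $w_i=m$ if $x_i^*=1$ and $w_i=-m$ otherwise. Changing a bit toward $\mathbf x^*$ raises $\mathbf w\cdot\mathbf x$ by $m$, and no other move raises it. Hence

$$c(\mathbf x,\mathbf y)+\mathbf w\cdot\mathbf x-u(\mathbf x)=\begin{cases}c(\mathbf x^*,\mathbf y)\in[m,\mu]&\text{if }\mathbf x=\mathbf x^*,\\ c(\mathbf x,\mathbf y)-m\in[0,m]&\text{otherwise.}\end{cases}\tag{2}$$

Both ranges lie in $[0,\mu]$, and (1) differs from (2) by $(1-\gamma)|u(\mathbf x)|\le(1-\gamma)mn=\frac12$. ∎

### 3.2 Classifying the problems

We keep the theorem numbers of (Patrascu *et al.* 2002). Their first theorem concerns fixed weights and does not need the lemma. The argument is essentially theirs and is included for completeness.

**Theorem 1** Given a factored MDP, a basis, $\mathbf w$ and $\delta$, deciding whether $E(\mathbf w)<\delta$ is *co-NP-complete*.

*Proof.* A state with $|e_{\mathbf w}(\mathbf s)|\ge\delta$ certifies a no-instance. For hardness, take a 3CNF formula with $m$ clauses, and let $c$ be $m$ plus the number of satisfied clauses. Then $E(\mathbf 0)=\max c$, which is below $2m$ exactly when the formula is unsatisfiable. ∎

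In the main theorem the weights are free.

**Theorem 2** Given a factored MDP, a basis and $\delta$, deciding whether some $\mathbf w\in\mathbb R^k$ has $E(\mathbf w)<\delta$ is *NP-hard* and belongs to NP^co-NP.

*Proof.* For hardness, take a 3CNF formula $\varphi(\mathbf x)$ with $m$ clauses. Let $\mathbf y$ be empty, and let $c$ be $m$ plus the number of *violated* clauses. This is a sum of tables on at most three bits each. If $\varphi$ is satisfiable then $\mu=m$, and otherwise $\mu\ge m+1$. By Lemma 1, error below $\delta=m+1$ is attainable exactly when $\varphi$ is satisfiable.

For membership, guess the weights and check them with the oracle of Theorem 1. We must show that weights of polynomial length suffice. Suppose $E(\mathbf w)<\delta$, and let $\pi(\mathbf s)$ be an action maximizing $q_{\mathbf w}(\mathbf s,\cdot)$. Consider the linear inequalities in $\mathbf z\in\mathbb R^k$

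$$v_{\mathbf z}(\mathbf s)-q_{\mathbf z}(\mathbf s,a)>-\delta,\qquad v_{\mathbf z}(\mathbf s)-q_{\mathbf z}(\mathbf s,\pi(\mathbf s))<\delta\qquad\text{for all }\mathbf s,a.$$

They hold at $\mathbf z=\mathbf w$, and they imply $E(\mathbf z)<\delta$. Each coefficient has polynomial length. A solvable finite system of strict linear inequalities in $k$ unknowns, with $L$-bit rational coefficients, has a rational solution of length polynomial in $k$ and $L$, however many inequalities it contains.[^1] This solution is the required certificate. ∎

[^1]: This is standard linear programming theory (Schrijver 1986, Chapters 8 and 10), and we recall the proof. If $A\mathbf z<\mathbf d$ is solvable, scaling shows that $A\mathbf z'\le\tau\mathbf d-\mathbf 1,\ \tau\ge1$ is solvable. Any solution of the latter gives a solution $\mathbf z'/\tau$ of the former. Choose a solution of the latter with as many tight inequalities as possible. Every point satisfying those inequalities with equality is feasible, since moving toward an infeasible such point would make one more tight. At most $k+1$ of these equations define the same affine space, and Cramer's rule gives a point in it of length polynomial in $k$ and $L$.

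The conjecture needs only a different choice of $c$.

**Theorem 3** The problem of Theorem 2 is *complete* for NP^co-NP.

*Proof.* Deciding whether $\exists\mathbf x\,\forall\mathbf y\,\neg\varphi(\mathbf x,\mathbf y)$, for a 3CNF formula $\varphi$, is complete for this class (Stockmeyer 1976; Wrathall 1976). Let $\varphi$ have $m$ clauses, and let $c$ be $m$ plus the number of *satisfied* clauses. If the sentence is true then $\mu\le2m-1$, and otherwise $\mu=2m$. By Lemma 1, error below $\delta=2m$ is attainable exactly when the sentence is true. ∎

## 4 Observations

The proofs above are complete. Two further remarks explain the role of the discount factor.

First, a positive discount is necessary unless NP = co-NP. Suppose that $\gamma=0$, as in (Patrascu *et al.* 2002). Then each $e_{\mathbf w}(\mathbf s)$ is affine in $\mathbf w$, so each set $\{\mathbf w:|e_{\mathbf w}(\mathbf s)|<\delta\}$ is convex. If finitely many convex sets in $\mathbb R^k$ have empty intersection, then so do some $k+1$ or fewer of them (Helly 1923). A no-instance is therefore certified by at most $k+1$ states, and linear programming checks the certificate. This special case lies in co-NP, so its many-one NP-hardness would imply NP = co-NP.

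Second, the discount need not be close to 1. Fix any rational $\gamma\in(0,1)$ and put $K=2mn/\gamma$. Add a state bit $t$ that every action sets to 1, and use basis functions $\gamma^{-t}x_i$ and reward $-(1-t)(K+c)$. At $t=0$ the residual is exactly $K+c+\mathbf w\cdot\mathbf x-u(\mathbf x)$, so a maximizer of $\mathbf w\cdot\mathbf x$ shows that $E(\mathbf w)\ge K+\mu$. For the weights $\pm m$ of Lemma 1, this residual lies in $[K,K+\mu]$ by (2), while at $t=1$ the residual has magnitude $|\mathbf w\cdot\mathbf x/\gamma-u(\mathbf x)|\le K$. The least Bellman error is thus exactly $K+\mu$. Adding $K$ to the thresholds proves Theorems 2 and 3 for every such fixed discount.
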